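# Sharp Convexity Levels for Chance Constraints under Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in terms of the mixture weights, how far the feasible set of a chance constraint can be from convex under a Gaussian mixture. For jointly convex constraints, convex combinations of decisions with risk at most $\varepsilon$ have risk at most $\varepsilon+\delta$, where $\delta$ is the total mass of the components lighter than $\varepsilon$. This bound, capped at one, is sharp for every mixing distribution and every $\varepsilon$. In particular, a finite mixture with smallest weight $w_*$ has a convex feasible set at all levels $p\ge 1-w_*$, whatever the dimension, means and covariances, and no lower level has this property. The proof also yields a sharp Ehrhard inequality for finite mixtures. We then find the sharp bounds for constraints with random coefficients, where the set of convex levels can have an isolated point. An example shows that a uniform Slater condition does not lower the threshold.

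**Keywords:** chance constrained optimization · Gaussian mixture models · eventual convexity · Ehrhard's inequality

**Mathematics Subject Classification:** 90C15, 90C25, 60E15

## 1 Introduction

Consider the chance-constrained program

$$\min f(x)\quad\text{s.t.}\quad \Phi(x):=\mathbb P(g(x,\xi)\le 0)\ge p, \tag{1}$$

with decision $x\in\mathbb R^n$, random vector $\xi\in\mathbb R^m$ and level $p\in(0,1)$. We call $1-\Phi(x)$ the *risk* of $x$, and we write $\varepsilon:=1-p$ throughout.

Contador, Pérez-Aros and Vilches [4] study (1) when $\xi$ follows a finite or infinite Gaussian mixture. Through the spherical radial decomposition, they obtain a formula for $\nabla\Phi$ and sample approximations that converge together with their gradients. This makes (1) accessible to local solvers, and it raises the question of when their output is globally optimal. For one Gaussian and a jointly convex $g$, Prékopa's theorem [15] shows that the feasible set is convex at every level. A mixture need not be log-concave, and the theorem no longer applies.

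Convexity at sufficiently high levels, known as *eventual convexity*, has been established for independent coordinates by Henrion and Strugarek [10] and for elliptical laws by van Ackooij and Malick [18]. Under Gaussian mixtures, linear chance constraints are usually treated as nonconvex, by branch-and-bound or mixed-binary methods [6, 11]. The closest positive result that we know is that of Fathabad, Cheng, Pan and Yang [8]. It concerns a two-sided scalar linear constraint with proportional covariances, at risk at most half the smallest weight. At such a risk, every component satisfies the constraint with probability at least $1/2$, and the concavity of the normal distribution function on $[0,\infty)$ can be used term by term.

On the geometric side, Ehrhard's inequality [1, 7] has recently been extended to Student and other radial laws [3, 12]. Those results do not cover mixtures with arbitrary means and covariances.

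We ask what the weights alone say about convexity. Fix the mixing distribution, and let the dimension, means, covariances and constraint vary. How large can the risk of a convex combination of feasible decisions be? Let $\delta(s)$ be the mass of the components of weight less than $s$, and let $|\mathcal C_s|$ be the number of the remaining ones. We obtain the following exact answers.

| Constraint | Supremum of the risk |
|---|---|
| Jointly convex | $\min\{1,\ \varepsilon+\delta(\varepsilon)\}$ |
| Random coefficients, proportional covariances | $\min\{1,\ \varepsilon^++\delta(\varepsilon)\}$ |
| Random coefficients, arbitrary covariances | $\varepsilon\,\lvert\mathcal C_{2\varepsilon}\rvert+\delta(2\varepsilon)$ |

Here $\varepsilon^+$ is the largest weight in $[\varepsilon,2\varepsilon)$, or $\varepsilon$ if there is none. Applying Prékopa's theorem to each component gives only $\varepsilon|\mathcal C_\varepsilon|+\delta(\varepsilon)$ in the first row. To our knowledge, the exact values and the resulting threshold $1-w_*$ are new. The main point is that convexity persists when one component satisfies the constraint with probability below $1/2$, even though $\Phi$ then need not be concave.

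Section 2 fixes the model and recalls the results that we use. Section 3 treats jointly convex constraints (Theorems 1 and 2), and Section 4 treats random coefficients (Theorem 3). Section 5 gives an example. The theorems are proved in the appendix.

## 2 Notation and Preliminaries

We write $F$ for the standard normal distribution function, $\bar F=1-F$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^m$. We set $F^{-1}(1)=+\infty$.

### 2.1 Gaussian Mixture Models

We use the model of [4]. A latent variable $C$ has law $\mathfrak m$ on a Borel subset $\mathcal C$ of a Euclidean space. Given $C=c$, the vector $\xi$ has law $\mathcal N(\mathfrak z(c),\mathfrak L(c)\mathfrak L(c)^\top)$, where $\mathfrak z$ and $\mathfrak L$ are measurable and $\mathfrak L(c)$ is invertible. Thus

$$\Phi(x)=\int_{\mathcal C}\varphi_c(x)\,d\mathfrak m(c),\qquad \varphi_c(x):=\mathbb P(g(x,\xi)\le0\mid C=c).$$

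The *weight* of $c$ is $w(c):=\mathfrak m(\{c\})$. For $s>0$, put

$$\mathcal C_s:=\{c: w(c)\ge s\},\qquad \delta(s):=1-\mathfrak m(\mathcal C_s).$$

The set $\mathcal C_s$ is finite. The mixture is *finite* if $\mathfrak m$ has finite support, and then $w_*$ denotes its smallest positive weight.

### 2.2 Mathematical Formulation

Our standing assumption is that

$$\{(x,z): g(x,z)\le0\}\ \text{ is closed and convex.} \tag{2}$$

It holds when $g$ is a maximum of jointly convex functions, so joint chance constraints are included. The sections $K(x):=\{z:g(x,z)\le0\}$ then satisfy

$$K(\lambda x+(1-\lambda)y)\supset\lambda K(x)+(1-\lambda)K(y),\qquad\lambda\in(0,1). \tag{3}$$

Define the feasible set and the largest risk on its convex hull by

$$M(p):=\{x:\Phi(x)\ge p\},\qquad \mathcal R(p):=\sup\{1-\Phi(x):x\in\operatorname{conv}M(p)\},$$

with $\sup\emptyset=0$. The set $M(p)$ is convex if and only if $\mathcal R(p)\le\varepsilon$.

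By the *data* we mean everything in the model except $\mathfrak m$ and $p$, including the dimensions. A bound on $\mathcal R(p)$ is *sharp* if, for every $\mathfrak m$ and $p$, it equals the supremum of $\mathcal R(p)$ over the data.

### 2.3 Ehrhard's Inequality

We use the following theorem of Ehrhard [7] and Borell [1, 2]. Let $\alpha,\beta>0$ satisfy $\alpha+\beta\ge1$ and $|\alpha-\beta|\le1$. If $A,B,E$ are closed sets with $\gamma(A),\gamma(B)\in(0,1)$ and $E\supset\alpha A+\beta B$, then

$$F^{-1}(\gamma(E))\ge\alpha F^{-1}(\gamma(A))+\beta F^{-1}(\gamma(B)). \tag{4}$$

When $\alpha+\beta=1$, an affine change of variables extends (4) to every nondegenerate Gaussian measure. Taking $A=B$ convex and $\alpha=\beta=\theta/2$ gives the dilation inequality of Sudakov and Tsirelson [17]:

$$F^{-1}(\gamma(\theta A))\ge\theta F^{-1}(\gamma(A)),\qquad\theta\ge1. \tag{5}$$

## 3 Convexity of Chance Constraints under Gaussian Mixture Models

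The first result shows that a finite mixture satisfies Ehrhard's inequality once the top portion $(1-w_*,1]$ of the probability scale is stretched to $(0,1]$.

**Theorem 1.** *Let the mixture be finite, and put*

$$T(q):=F^{-1}\Big(\frac{q-1+w_*}{w_*}\Big),\qquad 1-w_*<q\le1.$$

*Let $\lambda\in(0,1)$, and let $A,B,E$ be closed sets with $E\supset\lambda A+(1-\lambda)B$. If $\mathbb P(\xi\in A)$ and $\mathbb P(\xi\in B)$ exceed $1-w_*$, then so does $\mathbb P(\xi\in E)$, and*

$$T(\mathbb P(\xi\in E))\ge\lambda T(\mathbb P(\xi\in A))+(1-\lambda)T(\mathbb P(\xi\in B)). \tag{6}$$

*In particular, under (2), the set $\{\Phi>1-w_*\}$ is convex and $T\circ\Phi$ is concave on it.*

Inequality (6) cannot be improved for any weights. Take $m=1$ and unit variances, with one lightest component centered at $0$ and the others at $-R$. As $R\to\infty$,

$$\mathbb P(\xi\le t)\to1-w_*+w_*F(t),$$

so half-lines give equality in the limit. This limit is strictly convex for $t<0$. Hence $\Phi$ itself need not be concave between the levels $1-w_*$ and $1-w_*/2$.

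The next theorem covers all mixing distributions and all levels.

**Theorem 2.** *Assume (2). For every $\mathfrak m$ and $p\in(0,1)$, the set*

$$\widehat M(p):=\Big\{x:\sum_{c\in\mathcal C_\varepsilon}w(c)\,(1-\varphi_c(x))\le\varepsilon\Big\}$$

*is convex, and $M(p)\subset\widehat M(p)\subset M(p-\delta(\varepsilon))$. Consequently,*

$$\mathcal R(p)\le\min\{1,\ \varepsilon+\delta(\varepsilon)\}. \tag{7}$$

*This bound is sharp, even among data for which all covariances are the identity and $\Phi$ is the distribution function of $\xi$.*

**Corollary 1.** *Fix $\mathfrak m$ and $p$. The set $M(p)$ is convex for all data satisfying (2) if and only if the mixture is finite and $p\ge1-w_*$.*

*Proof.* By Theorem 2, both statements are equivalent to $\delta(\varepsilon)=0$. ∎

Log-concavity of the components would not suffice. The density $|z|$ on $[-1,1]$ is an equal mixture of two log-concave densities. It gives $\mathbb P(-x_1\le\xi\le x_2)=(x_1^2+x_2^2)/2$ on $[0,1]^2$, so the feasible set is nonconvex at every level.

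Bound (7) is also informative for infinite mixtures. Suppose that $\mathfrak m$ is drawn from a Dirichlet process with concentration $\alpha$ and nonatomic base measure, as in [16]. The weight of a sampled component has law $\mathrm{Beta}(1,\alpha)$ [14], so $\mathbb E\,\delta(\varepsilon)=1-(1-\varepsilon)^\alpha$. The expectation of $\varepsilon+\delta(\varepsilon)$ is therefore $(1+\alpha)\varepsilon+O(\varepsilon^2)$, in every dimension.

We now return to the spherical sample approximations $\Phi_N$ of [4]. Let the mixture be finite, let $g$ be convex and $C^1$, and let $X$ be compact and convex. Suppose that each point of $X$ satisfies the two conditions of [4]:

- the uniform Slater condition, which for a finite mixture reads $g(x,\mathfrak z(c))<0$ for every component $c$;
- the growth condition $\|\nabla_xg(x',z)\|\le b_1e^{b_2\|z\|}$ for all $z$ and all $x'$ near $x$, with some constants $b_1,b_2$.

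By [4, Theorems 1 and 2], $\Phi$ is $C^1$ near $X$, and almost surely $(\Phi_N,\nabla\Phi_N)\to(\Phi,\nabla\Phi)$ uniformly on $X$.

**Corollary 2.** *In this setting, let $f$ be convex and $C^1$, let $p>1-w_*$, and suppose that $\Phi(x^0)>p$ for some $x^0\in X$. Let $x_N$ be any KKT points of $\min\{f(x):x\in X,\ \Phi_N(x)\ge p\}$. Almost surely, every cluster point of $(x_N)$ is a global minimizer of $f$ on $X\cap M(p)$.*

*Proof.* Normalize the multipliers and pass to a subsequence converging to the cluster point $\bar x$. Then $\bar x\in X\cap M(p)$, and there are $\alpha,\beta\ge0$ with $\alpha+\beta=1$ such that

$$\beta(\Phi(\bar x)-p)=0,\qquad\langle\alpha\nabla f(\bar x)-\beta\nabla\Phi(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in X.$$

If $\beta=0$, then $\bar x$ minimizes $f$ on $X$. Otherwise $\Phi(\bar x)=p$, and Theorem 1 gives

$$T'(p)\langle\nabla\Phi(\bar x),y-\bar x\rangle\ge T(\Phi(y))-T(p)\ge0\quad\text{for all }y\in M(p).$$

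Taking $y=x^0$ shows that $\alpha>0$. Hence $\langle\nabla f(\bar x),y-\bar x\rangle\ge0$ on $X\cap M(p)$. ∎

For an infinite mixture, Corollary 1 rules out a threshold that depends only on $\mathfrak m$. The boundedness assumption of [4] does give a threshold that depends on the law of $\xi$, in the spirit of [18].

**Proposition 1.** *Suppose that $\|\mathfrak z(c)\|+\|\mathfrak L(c)\|\le\eta_0$ for all $c$, and put*

$$p_0:=\max_{\|u\|=1}\mathbb P\big(\langle u,\xi\rangle\le\eta_0\sqrt{2m}\big).$$

*Then $p_0<1$, and $M(p)$ is convex for every $p>p_0$ and every $g$ satisfying (2).*

*Proof.* The maximized function is continuous in $u$ and less than $1$, so $p_0<1$. If $\Phi(x)>p_0$, separation shows that $K(x)$ contains the ball of radius $\eta_0\sqrt{2m}$ about the origin. Since $\mathbb E(\|\xi\|^2\mid C=c)\le m\eta_0^2$, Markov's inequality gives $\varphi_c(x)\ge1/2$ for all $c$. For $x,y\in M(p)$, relations (3) and (4) and the concavity of $F$ on $[0,\infty)$ then give

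$$\varphi_c(\lambda x+(1-\lambda)y)\ge\lambda\varphi_c(x)+(1-\lambda)\varphi_c(y).$$

It remains to integrate in $c$. ∎

**Remark.** The preprints [3, 12] prove (4), for convex sets and $\alpha+\beta=1$, for multivariate Student laws, with $F$ replaced by the marginal distribution function. Lemma 1 below is proved for this $F$ as well. For the degrees of freedom covered there, Theorem 1 for convex sets and bound (7) therefore extend to mixtures of Student laws with a common number of degrees of freedom. Nothing else in this paper depends on [3, 12].

## 4 Chance Constraints with Random Coefficients

A constraint such as $\langle\xi,x\rangle\le b$ does not satisfy (2). To include it, let $\xi$ now be an $m\times d$ random matrix such that, given $C=c$,

$$\xi=\mathfrak z(c)+\mathfrak L(c)\,W\,B(c).$$

Here $W$ has independent standard normal entries, and $\mathfrak L(c)$ and $B(c)$ are invertible square matrices. For an affine map $a\colon\mathbb R^n\to\mathbb R^d$ and a function $g$ satisfying (2), set

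$$\Phi(x):=\mathbb P\big(g(x,\xi\,a(x))\le0\big),$$

and define $\varphi_c$, $M(p)$ and $\mathcal R(p)$ accordingly.

For $m=1$, the row $\xi$ follows an arbitrary Gaussian mixture, and a constant $B$ corresponds to proportional covariances. Put

$$\varepsilon^+:=\max\big(\{\varepsilon\}\cup\{w(c):\varepsilon\le w(c)<2\varepsilon\}\big).$$

**Theorem 3.** *For every $\mathfrak m$ and $p\in(0,1)$, the following hold.*

*a) If $B$ is constant, then $\mathcal R(p)\le\min\{1,\ \varepsilon^++\delta(\varepsilon)\}$.*

*b) For arbitrary $B$, we have $\mathcal R(p)\le\varepsilon\,|\mathcal C_{2\varepsilon}|+\delta(2\varepsilon)$.*

*Both bounds are sharp, even for a single inequality $\langle\xi,a(x)\rangle\le0$. In a), the covariances may all be taken equal to the identity.*

**Corollary 3.** *Fix the weights of a finite mixture with at least two components, and fix $p$. The value-at-risk, that is, the $p$-quantile of $\langle\xi,a\rangle$, is convex in $a$ for all means and all proportional covariances if and only if*

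$$\text{every weight either equals }1-p\text{ or is at least }2(1-p).$$

*If arbitrary covariances are allowed, no level $p$ has this property.*

*Proof.* The epigraph of the quantile is $\{(a,b):\mathbb P(\langle\xi,a\rangle\le b)\ge p\}$. It is a set of the form $M(p)$, and the sharpness examples are affine preimages of it. The bound in a) equals $\varepsilon$ exactly under the stated condition. The bound in b) exceeds $\varepsilon$ when there are at least two components. ∎

For one component, Theorem 3 recovers the classical level $1/2$ of Kataoka [13] and van de Panne and Popp [19]; see [15] for the matrix case. For ten equally likely components with proportional covariances, convexity is guaranteed exactly at $p=0.90$ and at $p\ge0.95$.

## 5 Convexity and the Slater Condition: An Example

The sharpness proof for Theorem 2 uses widely separated means. Here we show that the threshold $1-w_*$ remains sharp for a spherically symmetric mixture in the plane, under all the hypotheses of [4].

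Let $0<w\le1/2$ and $\sigma>0$, and take

$$\xi\sim w\,\mathcal N(0,I_2)+(1-w)\,\mathcal N(0,\sigma^2I_2),\qquad g(x,z)=\max_{j=1,2}\max\{z_j-x_1,\,-z_j-\sigma x_2\}.$$

By Corollary 1, $M(p)$ is convex for all $p\ge1-w$ and all $\sigma$.

On the quadrant $x_1,x_2>0$ we have $g(x,0)<0$, so the uniform Slater condition holds. There,

$$\Phi(x)=w\big(F(x_1)-F(-\sigma x_2)\big)^2+(1-w)\big(F(x_1/\sigma)-F(-x_2)\big)^2.$$

As $\sigma\to0$, this tends to

$$H(x)=w\big(F(x_1)-\tfrac12\big)^2+(1-w)F(x_2)^2.$$

Fix $p$ with $(1-w)/4<p<1-w$. Near $x_1=0$, the equation $H=p$ defines a smooth positive function $x_2=\beta(x_1)$. It satisfies $\beta'(0)=0$ and $\beta(x_1)<\beta(0)$ for small $x_1>0$, so it is not convex on any interval $(0,\eta)$. Hence the open quadrant contains two points with $H>p$ and a convex combination of them with $H<p$. These three strict inequalities also hold for $\Phi$ when $\sigma$ is small.

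Finally, replace the maximum of the four affine functions $\ell_j$ defining $g$ by $\eta\log\sum_je^{\ell_j/\eta}$. This function is smooth and convex, has bounded gradient, and lies within $\eta\log4$ of $g$. For small $\eta$, the three inequalities persist, and so does the Slater condition along the segment.

For instance, with $w=0.05$, the level $0.95$ always gives a convex feasible set, while the level $0.949$ need not.

## Appendix A. Sums of Normal Tails

The computation below is related to the convexity criteria for quasi-arithmetic means [9, §3.16] and for sums with one nonconvex term [5]. Its key step is that the level $1$ forces every other coordinate to lie farther from the origin than the negative one.

**Lemma 1.** *Let $F$ be the standard normal or a Student distribution function. Let $a_1,\dots,a_k\ge1$, and put $S(t):=\sum_ia_i\bar F(t_i)$ for $t\in\mathbb R^k$. Then $\{S<1\}$ and $\{S\le1\}$ are convex, and $G:=\bar F^{-1}\circ S$ is concave on $\{S<1\}$.*

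*Proof.* The function $\kappa:=-F''/(F')^2$ is odd, and it is positive on $(0,\infty)$.

**Claim 1:** *$\kappa\bar F$ is increasing on $(0,\infty)$.*

In the normal case, substituting $v=(s^2-t^2)/2$ in $\bar F(t)=\int_t^\infty F'(s)\,ds$ gives

$$\kappa(t)\bar F(t)=\int_0^\infty e^{-v}\Big(1+\frac{2v}{t^2}\Big)^{-1/2}dv.$$

In the Student case with $\nu$ degrees of freedom, substituting $v=(\nu+s^2)/(\nu+t^2)$ gives

$$\kappa(t)\bar F(t)=\frac{\nu+1}2\int_1^\infty v^{-(\nu+1)/2}\Big(v+\frac{\nu(v-1)}{t^2}\Big)^{-1/2}dv.$$

Both integrands increase with $t$.

**Claim 2:** *The Hessian of $G$ is negative semidefinite on the open set $\{S<1\}$.*

Fix $t$ in this set and a direction $u$. Let $s$, $\dot s$, $\ddot s$ be the value and the first two derivatives of $\tau\mapsto G(t+\tau u)$ at $0$. Differentiating $\bar F\circ G=S$ gives

$$F'(s)\dot s=\sum_{i=1}^ka_iF'(t_i)u_i,\qquad F'(s)\ddot s+F''(s)\dot s^2=\sum_{i=1}^ka_iF''(t_i)u_i^2.$$

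Put $y_i:=a_iF'(t_i)u_i$ for $i\ge1$. Add an index $0$ with $a_0:=1$, $t_0:=-s$ and $y_0:=-F'(s)\dot s$. Then

$$\sum_{i=0}^ka_i\bar F(t_i)=1,\qquad\sum_{i=0}^ky_i=0,\qquad-F'(s)\,\ddot s=\sum_{i=0}^k\frac{\kappa(t_i)}{a_i}\,y_i^2. \tag{8}$$

We must show that the last sum is nonnegative. This is clear if all $t_i\ge0$. Suppose that $t_j=-r<0$ for some $j\in\{0,\dots,k\}$. Since $a_j\ge1$,

$$\sum_{i\ne j}a_i\bar F(t_i)=1-a_j\bar F(-r)\le\bar F(r).$$

Since also $a_i\ge1$, it follows that $t_i\ge r$ for all $i\ne j$. Claim 1 now yields

$$\sum_{i\ne j}\frac{a_i}{\kappa(t_i)}=\sum_{i\ne j}\frac{a_i\bar F(t_i)}{\kappa(t_i)\bar F(t_i)}\le\frac{\bar F(r)}{\kappa(r)\bar F(r)}\le\frac{a_j}{\kappa(r)}.$$

By the Cauchy–Schwarz inequality,

$$y_j^2=\Big(\sum_{i\ne j}y_i\Big)^2\le\frac{a_j}{\kappa(r)}\sum_{i\ne j}\frac{\kappa(t_i)}{a_i}\,y_i^2.$$

As $\kappa(t_j)=-\kappa(r)$, the last sum in (8) is nonnegative.

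**Claim 3:** *$\{S<1\}$ is convex, and $G$ is concave on it.*

By Claim 2, the first assertion implies the second. We use induction on $k$. For $k=1$, the set is an interval. For $k\ge2$, write $S=S_1+S_2$, where $S_2$ is the last term. By symmetry, $\bar F(u)+\bar F(v)<1$ if and only if $u+v>0$. Therefore

$$\{S<1\}=\{S_1<1,\ S_2<1,\ \bar F^{-1}\circ S_1+\bar F^{-1}\circ S_2>0\},$$

which is convex by the induction hypothesis.

Finally, $S$ is continuous and strictly decreasing in each variable, so $\{S\le1\}$ is the closure of $\{S<1\}$. ∎

From now on, $F$ is again the normal distribution function.

**Lemma 2.** *Let $t\in\mathbb R^{\mathcal C_\varepsilon}$ satisfy $\sum_cw(c)\bar F(t_c)\le\varepsilon$. Then $\sum_cw(c)\bar F(\theta t_c)\le\varepsilon^+$ for all $\theta\ge1$.*

*Proof.* This is clear if all $t_c\ge0$. Suppose that $t_j=-r<0$. Then $w(j)/2<\varepsilon$, so $w(j)\le\varepsilon^+$. Since $w(j)\ge\varepsilon$,

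$$\sum_{c\ne j}w(c)\bar F(t_c)\le\varepsilon-w(j)\bar F(-r)\le\varepsilon\bar F(r).$$

All these weights are at least $\varepsilon$, so $t_c\ge r$ for $c\ne j$. The normal hazard rate $F'/\bar F$ is increasing, so $t\mapsto\bar F(\theta t)/\bar F(t)$ is nonincreasing on $(0,\infty)$. Hence

$$\sum_{c\ne j}w(c)\bar F(\theta t_c)\le\varepsilon\bar F(\theta r)\le w(j)\bar F(\theta r).$$

Adding $w(j)\bar F(-\theta r)$ gives a total of at most $w(j)$. ∎

## Appendix B. The Upper Bounds

Theorems 1 and 2 share the following step. Let $\gamma_1,\dots,\gamma_k$ be nondegenerate Gaussian measures, let $a_i\ge1$, and put $\mu:=\sum_ia_i\gamma_i$. Let $A,B$ be closed sets of positive Lebesgue measure, and let $E\supset\lambda A+(1-\lambda)B$ be closed.

If $A$ or $B$ is $\mathbb R^m$, then so is $E$, and the conclusions below are trivial. Otherwise $t_i:=F^{-1}(\gamma_i(A))$ and $u_i:=F^{-1}(\gamma_i(B))$ are finite. Applying (4) to each $\gamma_i$ gives

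$$\mu(\mathbb R^m\setminus A)=S(t),\qquad\mu(\mathbb R^m\setminus B)=S(u),\qquad\mu(\mathbb R^m\setminus E)\le S(\lambda t+(1-\lambda)u). \tag{9}$$

*Proof of Theorem 1.* Let the $\gamma_i$ be the components, with weights $w_i$, and take $a_i=w_i/w_*$. Then $S(t),S(u)<1$, and

$$T(\mathbb P(\xi\in A))=G(t),\qquad T(\mathbb P(\xi\in B))=G(u).$$

By (9) and Lemma 1, we have $\mu(\mathbb R^m\setminus E)<1$ and

$$T(\mathbb P(\xi\in E))\ge G(\lambda t+(1-\lambda)u)\ge\lambda G(t)+(1-\lambda)G(u).$$

The assertion about $\Phi$ follows from (3). ∎

*Proof of Theorem 2, except sharpness.* The risk $1-\Phi(x)$ equals the sum defining $\widehat M(p)$ plus a term in $[0,\delta(\varepsilon)]$. This proves both inclusions.

If $\mathfrak m(\mathcal C_\varepsilon)\le\varepsilon$, then $\widehat M(p)=\mathbb R^n$. Otherwise, for $x,y\in\widehat M(p)$, the sets $A=K(x)$ and $B=K(y)$ have positive Lebesgue measure. Apply (9) to the components $c\in\mathcal C_\varepsilon$, with $a_c=w(c)/\varepsilon$ and $E=K(\lambda x+(1-\lambda)y)$. We have $S(t),S(u)\le1$, so Lemma 1 gives $\mu(\mathbb R^m\setminus E)\le1$. This says that $\lambda x+(1-\lambda)y\in\widehat M(p)$. ∎

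*Proof of the bounds in Theorem 3.* a) We may assume that $\mathcal C_\varepsilon\neq\emptyset$. Let $x=\sum_l\lambda_lx^l$ be a convex combination of points of $M(p)$, with all $\lambda_l>0$.

We first remove the degenerate cases. For each realization of $\xi$, the set $\{x:g(x,\xi a(x))\le0\}$ is closed and convex. Closedness and Fatou's lemma show that $\Phi$ is upper semicontinuous. Convexity shows that $\Phi(x)=1$ if all $\Phi(x^l)=1$. In any other case, it shows that deleting the points with $\Phi(x^l)=1$ and renormalizing cannot increase the value of $\Phi$ at the combination.

We may thus assume that $0<\Phi(x^l)<1$ for all $l$. Then $a(x^l)\ne0$, and $K(x^l)$ is a proper subset of $\mathbb R^m$ of positive Lebesgue measure. We may also assume that $a(x)\ne0$. Otherwise, we approximate $x$ by $(1-\eta)x+\eta x^1$ and use upper semicontinuity.

For $a(y)\ne0$, put

$$\sigma(y):=\|Ba(y)\|,\qquad A_c(y):=\sigma(y)^{-1}\mathfrak L(c)^{-1}\big(K(y)-\mathfrak z(c)a(y)\big).$$

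Since $WBa(y)\sim\mathcal N(0,\sigma(y)^2I)$, we have $\varphi_c(y)=\gamma(A_c(y))$. Set

$$\theta:=\frac{\sum_l\lambda_l\sigma(x^l)}{\sigma(x)}\ge1,\qquad\alpha_l:=\frac{\lambda_l\sigma(x^l)}{\theta\sigma(x)},\qquad t_c:=\sum_l\alpha_lF^{-1}(\varphi_c(x^l)).$$

The $\alpha_l$ sum to $1$ and do not depend on $c$. By (3),

$$A_c(x)\supset\theta\sum_l\alpha_lA_c(x^l).$$

Repeated use of (4), followed by (5), gives $\varphi_c(x)\ge F(\theta t_c)$. Closures may be taken freely here, because the boundary of a convex set is null.

For each $l$, the vector $(F^{-1}(\varphi_c(x^l)))_{c\in\mathcal C_\varepsilon}$ lies in the set $\{S\le1\}$ of Lemma 1, with $a_c=w(c)/\varepsilon$. Hence so does $(t_c)_{c\in\mathcal C_\varepsilon}$. By Lemma 2,

$$1-\Phi(x)\le\sum_{c\in\mathcal C_\varepsilon}w(c)\bar F(\theta t_c)+\delta(\varepsilon)\le\varepsilon^++\delta(\varepsilon).$$

b) Let $c\in\mathcal C_{2\varepsilon}$. Then $M(p)\subset\{\varphi_c\ge1-\varepsilon/w(c)\}$. Since $\varepsilon/w(c)\le1/2$, part a) applied to the single component $c$ shows that the latter set is convex. Thus $c$ contributes at most $\varepsilon$ to the risk on $\operatorname{conv}M(p)$. The components outside $\mathcal C_{2\varepsilon}$ contribute at most $\delta(2\varepsilon)$. ∎

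## Appendix C. Sharpness

For any $s>0$, we can partition $\mathcal C$, up to a null set, into finitely many Borel pieces of positive masses $w_1,\dots,w_k$, each of one of two kinds:

- a *heavy* piece is a single point of $\mathcal C_s$;
- a *light* piece has mass less than $s$.

To do so, isolate the points of $\mathcal C_s$ and enough further atoms that the remaining atoms have total mass less than $s$. Then split the nonatomic part. The light pieces have total mass $\delta(s)$.

Each construction below has data that are constant on each piece and depend on a parameter $R\to\infty$. We use the following observation. Suppose that $x$ is a convex combination of finitely many points $x^l$, that $\lim_R\Phi(x^l)>p$ for each $l$, and that $\lim_R\Phi(x)$ exists. Then $x\in\operatorname{conv}M(p)$ for large $R$, so

$$\liminf_{R\to\infty}\mathcal R(p)\ge1-\lim_{R\to\infty}\Phi(x). \tag{10}$$

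**Lemma 3.** *Take the partition with $s=\varepsilon$, and put*

$$H(t):=\sum_{i=1}^kw_iF(t_i),\qquad V:=\Big\{t\in\mathbb R^k:\sum_{i\text{ heavy}}w_i\bar F(t_i)<\varepsilon\Big\}.$$

*Then $V\subset\operatorname{conv}\{H>p\}$, and $\sup_V(1-H)=\min\{1,\varepsilon+\delta(\varepsilon)\}$.*

*Proof.* The set $U:=\operatorname{conv}\{H>p\}$ is open and convex. If $i$ is light, then $(1-w_i)F(b)>p$ for large $b$, so $U$ contains the line $\{t:t_l=b\text{ for }l\ne i\}$. An open convex set that contains a line is invariant under translations along that line. Hence membership in $U$ does not depend on the light coordinates. For $t\in V$, making the light coordinates large gives a point with $H>p$. Therefore $t\in U$.

On $V$, the light coordinates are free, and their contribution to $1-H$ has supremum $\delta(\varepsilon)$. The contribution of the heavy coordinates has supremum $\min\{\varepsilon,1-\delta(\varepsilon)\}$. ∎

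*Sharpness in Theorem 2.* Let $n=m=k$ and $g(x,z)=\max_i(z_i-x_i)$. On the $i$th piece, take the identity covariance, and the mean whose $i$th coordinate is $0$ and whose other coordinates are $-R$. Then

$$\Phi(x)=\sum_iw_iF(x_i)\prod_{l\ne i}F(x_l+R)\longrightarrow H(x).$$

The result follows from (10) and Lemma 3. ∎

*Sharpness in Theorem 3 a).* Use the same partition. On the $i$th piece, let $\xi\sim\mathcal N(-Re_i,I_{k+1})$. For $x=(t,s)\in\mathbb R^k\times\mathbb R$, put $a(x)=(t/R,s)$. For $s\ne0$,

$$\mathbb P(\langle\xi,a(x)\rangle\le0)=H\bigg(\frac{t}{\sqrt{s^2+\|t\|^2/R^2}}\bigg)\longrightarrow H(t/|s|).$$

Let $t\in V$ and $\theta\ge1$. By Lemma 3, the point $(t,1/\theta)$ is a convex combination of points $(t^l,\pm1)$ with $H(t^l)>p$. By (10),

$$\liminf_{R\to\infty}\mathcal R(p)\ge1-H(\theta t).$$

If $\varepsilon^+=\varepsilon$, take $\theta=1$ and use Lemma 3. Otherwise, $\varepsilon^+=w_j<2\varepsilon$ for a heavy piece $j$. Since $w_j/2<\varepsilon$, there is a $t\in V$ for which $t_j$ and all light coordinates are negative. Then

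$$\liminf_{\theta\to\infty}\big(1-H(\theta t)\big)\ge w_j+\delta(\varepsilon).\qquad∎$$

*Sharpness in Theorem 3 b).* Take the partition for the value $2\varepsilon$. On the $i$th piece, let

$$\xi\sim\mathcal N\big(-e_i,\ R^{-2}I_{2k}+e_{k+i}e_{k+i}^\top\big).$$

For $x=(t,s)\in\mathbb R^k\times\mathbb R^k$ with all $s_i\ne0$,

$$\mathbb P(\langle\xi,x\rangle\le0)\longrightarrow\sum_iw_iF(t_i/|s_i|).$$

Choose $\theta_i\ge1$ and $\tau_i\in\mathbb R$ with $w_i\bar F(\tau_i)<\varepsilon$. Let $x^{i,\pm}$ be the point with $(t_i,s_i)=(\tau_i,\pm1)$ and $(t_l,s_l)=(\eta,\eta^2)$ for $l\ne i$. For small $\eta>0$, the limit above exceeds $p$ at all these $2k$ points.

Their convex combination with coefficients $(1\pm1/\theta_i)/(2k)$ satisfies

$$\frac{t_i}{|s_i|}=\frac{\tau_i+(k-1)\eta}{1/\theta_i+(k-1)\eta^2}\longrightarrow\theta_i\tau_i\qquad(\eta\to0).$$

Hence (10) gives

$$\liminf_{R\to\infty}\mathcal R(p)\ge\sum_iw_i\bar F(\theta_i\tau_i).$$

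For a heavy piece, take $\theta_i=1$ and let $w_i\bar F(\tau_i)$ increase to $\varepsilon$. For a light piece, $w_i/2<\varepsilon$, so we may take $\tau_i<0$ and let $\theta_i\to\infty$. The sum then tends to $\varepsilon|\mathcal C_{2\varepsilon}|+\delta(2\varepsilon)$. ∎

## References

1. C. Borell. The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* 337:663–666, 2003.
2. C. Borell. Inequalities of the Brunn–Minkowski type for Gaussian measures. *Probab. Theory Related Fields* 140:195–205, 2008.
3. T. Byczkowski, J. Małecki and T. Żak. Ehrhard-type inequalities for radial measures. arXiv:2611.27935, 2026.
4. G. Contador, P. Pérez-Aros and E. Vilches. Differentiability and approximation of probability functions under Gaussian mixture models. arXiv:2411.02721, 2024.
5. G. Debreu and T. C. Koopmans. Additively decomposed quasiconvex functions. *Math. Program.* 24:1–38, 1982.
6. S. Dey, S. Mehrotra and A. Subramanyam. On solving chance-constrained models with Gaussian mixture distribution. arXiv:2511.16960, 2025.
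7. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53:281–301, 1983.
8. A. M. Fathabad, J. Cheng, K. Pan and B. Yang. Asymptotically tight conic approximations for chance-constrained AC optimal power flow. *European J. Oper. Res.* 305, 2023.
9. G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
10. R. Henrion and C. Strugarek. Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.* 41:263–276, 2008.
11. Z. Hu, W. Sun and S. Zhu. Chance constrained programs with Gaussian mixture models. *IISE Trans.* 54, 2022.
12. Y. Huang, S. Tang and S. Wang. From Cauchy to Gaussian: sharp lower deviations and Ehrhard-type inequality. arXiv:2610.14880, 2026.
13. S. Kataoka. A stochastic programming model. *Econometrica* 31:181–196, 1963.
14. J. Pitman. *Combinatorial Stochastic Processes*. Lecture Notes in Math. 1875, Springer, 2006.
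15. A. Prékopa. *Stochastic Programming*. Kluwer, 1995.
16. C. Rasmussen. The infinite Gaussian mixture model. *Adv. Neural Inf. Process. Syst.* 12:554–560, 2000.
17. V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9:9–18, 1978.
18. W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Math. Program.* 175:1–27, 2019.
19. C. van de Panne and W. Popp. Minimum-cost cattle feed under probabilistic protein constraints. *Management Sci.* 9:405–430, 1963.
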